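# The Coverage Radius of Causal Ambiguity Sets with Replicated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal transport ambiguity sets differ from Wasserstein balls only when covariate values repeat in the data. We determine how large such a set must be to contain the true distribution when each of $M$ covariates in dimension $d_x$ carries $n$ outcomes in dimension $d_y$. For regular, compactly supported distributions with $d=d_x+d_y\ge3$, the radius is, up to constants, the error of the covariate marginal plus $(Mn_{\rm eff})^{-1/d}$. Here $n_{\rm eff}$ equals $\sqrt n$, $n/\log(2n)$, or $n$ according as $d_y=1$, $d_y=2$, or $d_y\ge3$. Without the causal constraint it always equals $n$. For the uniform distribution on the unit square, we prove that the expected squared radius is
$$\frac{1+o(1)}{M}\Big(\frac16+\frac{\log M}{4\pi\sqrt n}\Big),$$
uniformly in $n$. The case $n=1$ is the theorem of Ambrosio, Stra and Trevisan. For fixed $n$, causality multiplies the asymptotic cost by exactly $\sqrt n$. Both results extend to the causal Sinkhorn discrepancy with small regularization.

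## 1 Introduction

Contextual distributionally robust optimization (DRO) selects a decision rule that performs well for every distribution in a set built around the data. Yang et al. (2026) build this set from *causal* transport plans, which must move a covariate without looking at its outcome. Zhang and Wang (2026) add entropic regularization, so that the set consists of continuous distributions, and call the resulting model Causal-SDRO.

In that model, $M$ covariate values are observed, each with several outcomes. Zhang and Wang note that the causal constraint is void when there is one outcome per covariate. Their synthetic experiments use $1$, $5$, or $10$ replicates, and on real data they create replicates by grouping nearest neighbors. Replication thus has two opposite effects. It supplies more data, and it forces all outcomes of a covariate to travel together.

The basic guarantee of DRO requires the ambiguity set to contain the true distribution (Mohajerin Esfahani and Kuhn, 2018). In that case the robust cost of every decision rule bounds its true cost. This raises the following question.

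> *How large must a causal ambiguity set be to contain the true distribution, and how much is a replicate worth?*

Existing tools leave a polynomial gap. Take scalar outcomes and $N=Mn$ observations, and set aside the error of the covariate marginal. Comparison with the Wasserstein distance gives the lower bound $N^{-1/(d_x+1)}$. Pooling nearby covariates, as in Backhoff et al. (2022), gives the upper bound $N^{-1/(d_x+2)}$. We know of no result that determines the exponent, even for $n=2$. We make three contributions.

1. We find the order of the radius jointly in $M$ and $n$ whenever $d_x+d_y\ge3$ (Theorem 1). In general neither bound above is sharp: $n$ scalar replicates are worth $\sqrt n$ observations.
2. For $d_x=d_y=1$, we find the exact asymptotics, uniformly in $n$ (Theorem 2).
3. We transfer these results to Causal-SDRO and derive coverage and non-coverage guarantees (Proposition 2 and Corollary 1).

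Section 2 formulates the problem. Sections 3 and 4 state the results for the causal distance and the causal Sinkhorn discrepancy, and Section 5 concludes. Appendix A reviews related work, and Appendix B contains the proofs.

*Notation.* Write $a=d_x$, $b=d_y$, $d=a+b$, and $[K]=\{1,\dots,K\}$. Vectors carry the Euclidean norm. Lebesgue measure on a unit cube is $\lambda$, and $|\cdot|$ also denotes the volume or cardinality of a set and the mass of a measure. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $M$, $n$ and $\epsilon$. The classical matching rates are
$$r_1(n)=n^{-1/2},\qquad r_2(n)=\big(\log(2n)/n\big)^{1/2},\qquad r_j(n)=n^{-1/j}\quad(j\ge3).$$

## 2 The Coverage Problem

Let $\mathbb P^\star$ be the true law of $(X,Y)\in\mathbb R^a\times\mathbb R^b$. Draw $M$ independent covariates $\widehat x_m$. For each, draw $n$ conditionally independent outcomes $\widehat y_{m,i}$ from the law of $Y$ given $X=\widehat x_m$. The empirical distribution is
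$$\widehat{\mathbb P}=\frac1N\sum_{m=1}^M\sum_{i=1}^n\delta_{(\widehat x_m,\widehat y_{m,i})},\qquad N=Mn.$$
Throughout, $p\in[1,2]$, and the transport cost is $c_p=|X-\widehat X|^p+|Y-\widehat Y|^p$.

**Definition 1 (Causal Transport Distance; Yang et al., 2026).** A coupling $\gamma$ of $(\widehat X,\widehat Y)\sim\widehat{\mathbb P}$ and $(X,Y)\sim\mathbb P$ is *causal* if $X\perp\widehat Y\mid\widehat X$. The infimum of $\mathbb E_\gamma c_p$ over causal couplings is $C_p(\widehat{\mathbb P},\mathbb P)^p$. The infimum over all couplings is $W_p(\widehat{\mathbb P},\mathbb P)^p$. ◇

**Definition 2 (Causal Sinkhorn Discrepancy; Zhang and Wang, 2026).** For $\epsilon>0$, the quantity $R_\epsilon(\widehat{\mathbb P},\mathbb P)^p$ is the infimum over causal couplings of $\mathbb E_\gamma c_p+\epsilon\,\mathbb D_{\rm KL}(\gamma\,\|\,\widehat{\mathbb P}\otimes\mathrm{Leb})$. ◇

The smallest causal ball around $\widehat{\mathbb P}$ that contains $\mathbb P^\star$ has radius $C_p(\widehat{\mathbb P},\mathbb P^\star)$. We call this the *coverage radius* and study it under the following assumption.

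**Assumption 1.** $\mathbb P^\star$ is the image of $\lambda$ under a bi-Lipschitz map $S:[0,1]^d\to\mathbb R^d$ of the form $S(x,y)=(S_1(x),S_2(x,y))$, where $S_1$ is also bi-Lipschitz.

**Example 1 (Feature-based Demand).** Let $X$ be uniform on a box, and let the demand be $Y=f(X)+\varsigma$ with $f$ Lipschitz. Suppose the noise $\varsigma$ is independent of $X$ and is supported on a bounded interval, where its density is bounded above and away from zero. Then Assumption 1 holds with $b=1$. ♣

## 3 Coverage Radius for Causal Transport

### 3.1 Sharp Rates

Define the effective number of replicates by
$$n_{\rm eff}:=r_b(n)^{-b}=\begin{cases}\sqrt n,&b=1,\\ n/\log(2n),&b=2,\\ n,&b\ge3.\end{cases}$$

**Theorem 1 (Order of the Coverage Radius).** *Under Assumption 1, if $d\ge3$, then for all $M,n\ge1$ and $p\in[1,2]$,*
$$\mathbb E\,C_p(\widehat{\mathbb P},\mathbb P^\star)\asymp\mathcal R:=r_a(M)+(Mn_{\rm eff})^{-1/d}.$$
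*The constants depend only on $a$, $b$ and $S$.*

The proof is in Appendix B.3. The mechanism is as follows. About $k=Mh^a$ covariates lie within distance $h$ of a given point. A causal plan can choose $k$ mixture weights for their outcome distributions, but it cannot select individual outcomes. These weights can cancel the sampling error on about $k$ outcome cubes of side $k^{-1/b}$. Each cube still contains about $n$ independent points, and spreading them out costs $k^{-1/b}r_b(n)$. Equating this cost with $h$ gives the rate. The main difficulty is to choose the weights consistently across locations, because every covariate must be used with total mass $1/M$.

### 3.2 Exact Asymptotics in the Plane

**Theorem 2 (Exact Constant).** *Let $a=b=1$ and $\mathbb P^\star=\lambda$. As $M\to\infty$, uniformly over $n\ge1$,*
$$\mathbb E\,C_2(\widehat{\mathbb P},\mathbb P^\star)^2=(1+o(1))\,\mathcal V,\qquad \mathcal V:=\frac1M\Big(\frac16+\frac{\log M}{4\pi\sqrt n}\Big).$$

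The proof is in Appendix B.4. It shows that causality replaces the Laplacian of classical matching theory by $\partial_x^2+n\partial_y^2$. The non-causal benchmark below follows quickly from classical results (Appendix B.5).

**Proposition 1 (Non-causal Benchmark).** *In the setting of Theorem 1, $\mathbb EW_p(\widehat{\mathbb P},\mathbb P^\star)\asymp r_a(M)+(Mn)^{-1/d}$. In the setting of Theorem 2 with $n$ fixed, $\mathbb EW_2(\widehat{\mathbb P},\mathbb P^\star)^2\sim\log M/(4\pi Mn)$.*

**Remark 1 (Price of Causality).** On the unit square, $\mathbb EC_2^2/\mathbb EW_2^2\to\sqrt n$ for each fixed $n$. For $b=1$ and $a\ge3$, replicates stop improving the order of the Wasserstein radius at $n\asymp M^{1/a}$, whereas the causal radius needs $n\asymp M^{2/a}$ to reach the same order. At $n\asymp M^{1/a}$, the two radii differ by a factor of order $M^{1/(2a(a+1))}$. For $b\ge3$, causality costs only a constant factor. ♣

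**Remark 2 (Grouping Nearest Neighbors).** Let $\mathbb P^\star=\lambda$, $b=1$ and $a\ge2$. Divide $N$ independent observations into $M$ groups of size $n$, and give each group a representative covariate, by any rule that reads only the covariates. The nearest-neighbor grouping of Zhang and Wang (2026) is such a rule. Appendix B.5 shows that, for a constant $K$, the expected coverage radius is then at least
$$K^{-1}n^{1/(2d)}N^{-1/d}-Kr_a(M).$$
Before grouping it is of order $N^{-1/d}$. When the first term dominates, no such rule avoids an inflation by $n^{1/(2d)}$. ♣

## 4 Coverage Radius for Causal-SDRO

Let $z_\epsilon=\int_{\mathbb R^d}e^{-(|x|^p+|y|^p)/\epsilon}\,dx\,dy=z_1\epsilon^{d/p}$. The dual of Causal-SDRO depends on the radius $\rho$ through $\bar\rho=\rho^p+\epsilon\log z_\epsilon$. The ambiguity set contains $\mathbb P^\star$ exactly when $\bar\rho$ is at least
$$\bar\rho^\star:=R_\epsilon(\widehat{\mathbb P},\mathbb P^\star)^p+\epsilon\log z_\epsilon .$$

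**Proposition 2 (Effect of Regularization).** *Under Assumption 1, for each $\eta\in(0,1)$ there is a constant $K_\eta$ such that, for every sample and every $\epsilon\in(0,1]$,*
$$\big|\bar\rho^\star-C_p(\widehat{\mathbb P},\mathbb P^\star)^p\big|\le\eta\,C_p(\widehat{\mathbb P},\mathbb P^\star)^p+K_\eta\epsilon .$$
*In particular, $R_\epsilon^p\asymp C_p^p+\epsilon\log(1/\epsilon)$ for all $\epsilon$ below a fixed constant.*

**Corollary 1 (Coverage Threshold).** *In the setting of Theorem 1, there is a constant $K$ with the following properties.*

1. *For $t>0$, the causal ball of radius $K(\mathcal R+t/\sqrt M)$ contains $\mathbb P^\star$ with probability at least $1-2e^{-t^2}$.*
2. *The causal ball of radius $\mathcal R/K$ contains $\mathbb P^\star$ with probability at most $2e^{-M\mathcal R^2/K}$.*

*If $\epsilon\le\mathcal R^p/K$, both statements hold for Causal-SDRO, with $\bar\rho^{1/p}$ as the radius.*

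*In the setting of Theorem 2, if $p=2$, $n=o(\log^2M)$ and $\epsilon=o(\mathcal V)$, then $C_2^2/\mathcal V$ and $\bar\rho^\star/\mathcal V$ tend to $1$ in probability.*

Both results are proved in Appendix B.5.

## 5 Conclusion

We determined the radius at which a causal ambiguity set begins to contain the true distribution. The causal constraint reduces $n$ replicates to $\sqrt n$ for scalar outcomes and to $n/\log(2n)$ for bivariate outcomes. It does not change the rate in higher outcome dimension. Our planar result is restricted to $p=2$, and for $\epsilon\gg\mathcal R^p$ we determine the order of $\rho$ but only an upper bound on $\bar\rho^\star$. These cases, unequal replication, and unbounded supports remain to be studied.

# Appendix

## A Related Literature

*On causal DRO.* Causal transport was developed by Lassalle (2013) and Backhoff et al. (2017). Han (2022) and Yang et al. (2026) use it to define ambiguity sets, and Zhang and Wang (2026) combine it with the Sinkhorn DRO of Wang et al. (2025). Conditionally averaged gradients govern the sensitivity of such models (Bartl and Wiesel, 2023; Jiang and Obłój, 2024), and the same averaging appears in Appendix B.4. Coverage certifies all losses and decision rules at once. For a restricted class of losses, smaller radii can suffice (Gao, 2023).

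*On adapted empirical measures.* Backhoff et al. (2022) bin independent observations to obtain convergence in the adapted Wasserstein distance, which imposes causality in both directions. We keep the empirical measure unchanged and impose causality in one direction, as Causal-SDRO does. The plan may then mix covariates with weights that depend on the whole sample, which is the source of the faster rate.

*On random matching.* For $n=1$, Theorem 1 is classical. Theorem 2 for $n=1$ is due to Ambrosio et al. (2019), following a prediction of Caracciolo et al. (2014). We borrow their linearization and their use of the flow of Dacorogna and Moser (1990). Their treatment of small scales does not carry over: independent smoothing of points is causal, but subsequently moving the smoothed density by a map depending on $(x,y)$ is not. Lemma 3 below handles the small scales causally.

*On other tools.* Matchings with bounded displacement in one direction were studied by Shor (1991). Lemma 3 uses ideas from the small-ball method (Mendelson, 2015) and offset Rademacher processes (Liang et al., 2015). The batches in Appendix B.4 are a form of cross-fitting (Chernozhukov et al., 2018). Proposition 2 uses the block approximation of Carlier et al. (2017); see Eckstein and Pammer (2024) for entropic approximation under causal constraints.

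## B Omitted Proofs

### B.1 Preliminaries

The triangular maps $S$ and $S^{-1}$ preserve causality and change $C_p$ and $W_p$ by bounded factors. We therefore take $\mathbb P^\star=\lambda$ in Appendices B.1–B.4.

We write $\|\cdot\|_q$ for the $L^q(\lambda)$ norm and $\|\xi\|_{(q)}=(\mathbb E|\xi|^q)^{1/q}$ for a random variable $\xi$. For a signed measure $\sigma$ of total mass zero, let
$$\|\sigma\|_{-1}=\sup\Big\{\langle\sigma,\theta\rangle:\int\theta\,d\lambda=0,\ \|\nabla\theta\|_2\le1\Big\}.$$
We use the following known results.

* **(F1)** The empirical measure $\mu$ of $n$ independent uniform points in $[0,1]^j$ satisfies $r_j(n)\lesssim\mathbb EW_1(\mu,\lambda)\le\|W_2(\mu,\lambda)\|_{(2)}\lesssim r_j(n)$. Moreover, $\mathbb EW_2^2=1/(6n)$ for $j=1$, and $\mathbb EW_2^2\sim\log n/(4\pi n)$ for $j=2$ (Ajtai et al., 1984; Ambrosio et al., 2019; Bobkov and Ledoux, 2019; Goldman and Trevisan, 2021).
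* **(F2)** For a positive measure $\nu$ on the cube, $W_2^2(\nu,|\nu|\lambda)\le4\|\nu-|\nu|\lambda\|_{-1}^2/|\nu|$ (Peyre, 2018, Corollary 3).
* **(F3)** (Rosenthal's inequality.) For independent centered $\xi_m$ and $q\ge2$, we have $\mathbb E|\sum\xi_m|^q\lesssim(\sum\mathbb E\xi_m^2)^{q/2}+\sum\mathbb E|\xi_m|^q$, with a constant depending on $q$.
* **(F4)** Let $T\subset\mathbb R^2$ be bounded, $\varepsilon$ a random sign, $\Phi$ convex and nondecreasing, and $\varphi$ $1$-Lipschitz with $\varphi(0)=0$. Then $\mathbb E\Phi(\sup_T(t_1+\varepsilon\varphi(t_2)))\le\mathbb E\Phi(\sup_T(t_1+\varepsilon t_2))$ (Ledoux and Talagrand, 1991, proof of Theorem 4.12).

**Groups.** A *group* is a point $\omega=(x,y_1,\dots,y_n)$ of $\Omega=[0,1]^{a+nb}$. Let $\Pi$ be the uniform law on $\Omega$, and for a function $u(x,y)$ put
$$|\omega|_\Omega^2=|x|^2+\frac1n\sum_i|y_i|^2,\qquad \bar u(\omega)=\frac1n\sum_iu(x,y_i).$$
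For a *configuration* $\boldsymbol\omega=(\omega_1,\dots,\omega_M)$, let $\pi_{\boldsymbol\omega}$ be the empirical measure of its covariates, and let $\mu_m$ be the empirical measure of the outcomes of group $m$.

A *plan* couples a uniform index $(\mathsf m,\mathsf i)\in[M]\times[n]$ with $(X,Y)\sim\lambda$ so that $X\perp\mathsf i\mid\mathsf m$. Let $\mathcal C_p(\boldsymbol\omega)^p$ be the infimum over plans of $\mathbb E_\gamma[|X-x_{\mathsf m}|^p+|Y-y_{\mathsf m,\mathsf i}|^p]$. The sample consists of $M$ independent groups with law $\Pi$. It has no ties almost surely, so $\mathcal C_p=C_p(\widehat{\mathbb P},\lambda)$. Minkowski's inequality gives
$$|\mathcal C_2(\boldsymbol\omega)-\mathcal C_2(\boldsymbol\omega')|^2\le\frac1M\sum_m|\omega_m-\omega'_m|_\Omega^2.\tag{1}$$
Transporting each $\mu_m$ separately gives
$$\mathcal C_2(\boldsymbol\omega)^2\le W_2^2(\pi_{\boldsymbol\omega},\lambda)+\frac1M\sum_mW_2^2(\mu_m,\lambda).\tag{2}$$

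Call a number *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. For dyadic $h$, divide $[0,1]^a$ into *cells* $Q$ of side $h$, and put $k=Mh^a$.

**Lemma 1 (Pooling).** *Let $w_{mQ}\ge0$ and $\sum_Qw_{mQ}=1$, with $w_{mQ}=0$ unless $x_m$ lies in $Q$ or an adjacent cell. Put $\nu_Q=k^{-1}\sum_mw_{mQ}\mu_m$. Then*
$$\mathcal C_2(\boldsymbol\omega)\le W_2(\pi_{\boldsymbol\omega},\lambda)+O(h)+\Big(h^a\sum_QW_2^2(\nu_Q,|\nu_Q|\lambda)\Big)^{1/2}.$$

*Proof.* Given $(\mathsf m,\mathsf i)$, draw a cell $Q$ with probability $w_{\mathsf mQ}$. The cell $Q$ then has probability $h^a|\nu_Q|$, and given $Q$, the outcome $y_{\mathsf m,\mathsf i}$ has law $\nu_Q/|\nu_Q|$. Transport this outcome optimally to $Y\sim\lambda$. Draw $X$ from $Q$ alone, using an optimal coupling of the law of the center of $Q$ with $\lambda$. Then $X\perp\mathsf i\mid\mathsf m$, and $Y$ is independent of $(Q,X)$. The triangle inequality gives the bound. ∎

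**Lemma 2 (Moments).** *Let $u(x,y)=f(x)g(y)$, where $|f|,|g|\lesssim1$, $\int g=0$, $\int f^2\le V_1$ and $\int g^2\le V_2$. Assume $MV_1\ge1$ and $NV_1V_2\ge1$. For at most $M$ independent groups with laws at most $2\Pi$, and fixed $q\ge2$,*
$$\Big\|\frac1M\sum_m\big(\bar u(\omega_m)-\mathbb E\bar u(\omega_m)\big)\Big\|_{(q)}\lesssim\sqrt{V_1V_2/N}.$$
*The bound also holds if the summands are multiplied by independent random signs.*

*Proof.* We have $\int\bar u^2d\Pi\le V_1V_2/n$. By (F3), $\int|\bar u|^qd\Pi\lesssim V_1[(V_2/n)^{q/2}+V_2n^{1-q}]$. A second use of (F3) bounds the $q$-th moment of the unnormalized sum by a constant times
$$(MV_1V_2/n)^{q/2}+MV_1(V_2/n)^{q/2}+NV_1V_2\,n^{-q}.$$
Under the assumptions, the first term is the largest. ∎

**Dyadic averages.** For dyadic $t$, let $\mathsf P_t$ average over the dyadic cubes of side $t$ in $[0,1]^b$. The Poincaré inequality gives $\|\theta-\mathsf P_t\theta\|_2\lesssim t\|\nabla\theta\|_2$. Hence an $L^2$-normalized Haar function supported on a cube of side $t$ has $\|\cdot\|_{-1}\lesssim t$.

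Given a dyadic $s$, let $s'$ denote the dyadic number in $(s/(2\sqrt n),s/\sqrt n]$. For independent uniform outcomes and a fixed vector $v$, the Haar coefficients of $\sum v_m(\mu_m-\lambda)$ are centered and uncorrelated, with variance $|v|^2/n$. Thus, for $b\le2$,
$$\mathbb E\Big\|(\mathsf P_{s'}-\mathsf P_s)\sum_mv_m(\mu_m-\lambda)\Big\|_{-1}^2\lesssim\frac{|v|^2}n\sum_{\substack{t\text{ dyadic}\\ s'<t\le s}}t^{2-b}\lesssim|v|^2s^{2-b}r_b(n)^2.\tag{3}$$

### B.2 Balancing by Exchange of Groups

The next lemma drives both upper bounds. Let $b\le2$ and $a'\in[a]$. Fix dyadic numbers $h\le s$ with $ks^b\ge1$, and put $s_j=2^js$ and $\delta=s\,r_b(n)$. A *level-$l$ block* is a dyadic box in $[0,1]^a$ with side $2^lh$ in the first $a'$ coordinates and side $h$ in the others. Define
$$\mathcal D(I,B)=\frac1M\sum_{m:\,x_m\in I}(\mu_m(B)-|B|),\qquad Z_Q=\frac1k\sum_{m:\,x_m\in Q}(\mu_m-\lambda).$$

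**Lemma 3 (Balancing).** *Let $A\ge1$, $\kappa\in(0,1]$ and $q=8/\kappa$. Suppose a random configuration satisfies the following conditions.*

1. *A fixed set of at least $M/A$ groups, called the reserve, is i.i.d. with law $\Pi$. Either the reserve contains all groups, or $n\le k^A$.*
2. *For $0\le l\le j$ with $s_j\le1$, every level-$l$ block $I$ and dyadic cube $B$ of side $s_j$ satisfy*
$$2^l\,\frac{\|\mathcal D(I,B)\|_{(q)}}{|I||B|}\le A\,n^{-1/2}2^{-\kappa j}.$$
3. *Every cell satisfies $\mathbb E\|(\mathsf P_{s'}-\mathsf P_s)Z_Q\|_{-1}^2\le A\delta^2$.*

*Then, with a constant depending only on $A,\kappa,a,b$,*
$$\|\mathcal C_2(\boldsymbol\omega)\|_{(2)}\le\|W_2(\pi_{\boldsymbol\omega},\lambda)\|_{(2)}+O(h+\delta).$$

The groups outside the reserve may depend on the reserve.

*Proof.* For $s_j<1$, put $\mathsf D_j=\mathsf P_{s_j}-\mathsf P_{s_{j+1}}$. On measures of total mass zero, $\sum_j\mathsf D_j=\mathsf P_s$. Let
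$$\Theta=\Big\{\mathsf P_{s'}\theta:\int\theta=0,\ \|\nabla\theta\|_2\le1\Big\}.$$
For $\theta\in\Theta$, we have $\|\mathsf D_j\theta\|_2\lesssim s_j$ and $\|\mathsf D_j\theta\|_1\le2\|\theta\|_1$. With a constant $\kappa_0>0$ chosen in Step 3, define
$$\mathcal K(f)=\sup_{\theta\in\Theta}\big\{\langle f,\theta\rangle-\kappa_0n^{-1/2}\|\theta\|_1\big\}\ge0.$$

**Step 1. Truncation.** We claim that, for random functions $f_j$,
$$\sup_y\|f_j(y)\|_{(q)}\lesssim n^{-1/2}2^{-\kappa j/2}\ \text{ for all }j\quad\Longrightarrow\quad\Big\|\mathcal K\Big(\sum_j\mathsf D_jf_j\Big)\Big\|_{(2)}\lesssim\delta.\tag{4}$$
Choose thresholds $t_j\asymp n^{-1/2}2^{-\kappa j/4}$ with $2\sum t_j\le\kappa_0n^{-1/2}$. Then
$$\langle\mathsf D_jf_j,\theta\rangle=\langle f_j,\mathsf D_j\theta\rangle\le2t_j\|\theta\|_1+O(s_j)\,\|(|f_j|-t_j)_+\|_2 .$$
Since $q=8/\kappa$,
$$\mathbb E(|f_j(y)|-t_j)_+^2\le t_j^{2-q}\,\mathbb E|f_j(y)|^q\lesssim n^{-1}2^{-2j-\kappa j/2}.$$
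Summing over $j$ gives the bound $sn^{-1/2}\sum_j2^{-\kappa j/4}\lesssim\delta$.

**Step 2. A target flow.** An *edge* $e=(Q,Q')$ joins a cell to its successor in one coordinate. For a flow on the edges, $\operatorname{div}$ denotes outflow minus inflow. Let $\mathsf A_l$ average an array indexed by cells over the level-$l$ blocks. For $Q\subset I$ and $y\in B$,
$$(\mathsf A_l\mathsf P_{s_j}Z)_Q(y)=\mathcal D(I,B)/(|I||B|).$$

For any array $z$, one obtains $\mathsf A_{l+1}z$ from $\mathsf A_lz$ by averaging along lines of $2^{l+1}$ cells, in each of the first $a'$ directions in turn. Averaging along a line is realized by the flow of partial sums of the deviations from the line average. Hence
$$\mathsf A_lz-\mathsf A_{l+1}z=\operatorname{div}(\mathsf T_lz),$$
where each $(\mathsf T_lz)_e$ is a fixed linear combination of entries of $\mathsf A_lz$ whose absolute coefficients sum to at most $2^{l+2}$. Set
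$$J_e=\sum_j\mathsf D_jf_{j,e},\qquad f_{j,e}=\sum_{l<j}(\mathsf T_l\mathsf P_{s_j}Z)_e .$$
Condition 2 gives $\|f_{j,e}(y)\|_{(q)}\le4Aj\,n^{-1/2}2^{-\kappa j}$. By (4), $\|\mathcal K(J_e)\|_{(2)}\lesssim\delta$.

Telescoping in $l$ gives
$$\mathsf P_{s'}Z_Q-(\operatorname{div}J)_Q=(\mathsf P_{s'}-\mathsf P_s)Z_Q+\sum_j\mathsf D_j(\mathsf A_j\mathsf P_{s_j}Z)_Q.$$
Use $\|\mathsf D_jf\|_{-1}\lesssim s_j\|f\|_2$, Condition 2 with $l=j$, and Condition 3. We obtain
$$\mathbb E\|\mathsf P_{s'}Z_Q-(\operatorname{div}J)_Q\|_{-1}^2\lesssim\delta^2.\tag{5}$$

**Step 3. Realizing the flow with whole groups.** Fix $e=(Q,Q')$. Let $\mathcal G_Q$ be the set of reserve groups in $Q$, and let $\xi_m=\mathsf P_{s'}(\mu_m-\lambda)$. Send a fraction $t_{m,e}\in[0,1/(2a)]$ of each group $m\in\mathcal G_Q$ to $Q'$. This creates the flow $\widetilde J_e=k^{-1}\sum_{\mathcal G_Q}t_{m,e}\xi_m$. By the minimax theorem,
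$$\min_t\|J_e-\widetilde J_e\|_{-1}=\sup_{\theta\in\Theta}\{\langle J_e,\theta\rangle-H(\theta)\},\qquad H(\theta)=\frac1{2ak}\sum_{m\in\mathcal G_Q}\langle\xi_m,\theta\rangle_+ .$$

For $\theta\in\Theta$, symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum_i\theta(y_i)\Big|\gtrsim\mathbb E\Big(\sum_i\theta(y_i)^2\Big)^{1/2}\ge\sqrt n\,\|\theta\|_1.$$
The variable $\langle\xi_m,\theta\rangle=n^{-1}\sum_i\theta(y_{m,i})$ is centered, and $\mathbb E|\mathcal G_Q|\ge k/A$. We can therefore choose $\kappa_0$ so that $\mathbb EH(\theta)\ge2\kappa_0n^{-1/2}\|\theta\|_1$ for all $\theta\in\Theta$. The minimum above is then at most $\mathcal K(J_e)+U$, where
$$U=\sup_{\theta\in\Theta}\big\{\mathbb EH(\theta)-H(\theta)-\kappa_0n^{-1/2}\|\theta\|_1\big\}\ge0.$$

Symmetrize over the reserve, and then apply (F4) to one sign at a time, with $\varphi(t)=t_+$ and $\Phi(t)=t_+^2$. This yields
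$$\mathbb EU^2\le\mathbb E\,\mathcal K(G)^2,\qquad G=\frac1{ak}\sum_{m\in\mathcal G_Q}\varepsilon_m\xi_m.$$
Write $G=(\mathsf P_{s'}-\mathsf P_s)G+\sum_j\mathsf D_j\mathsf P_{s_j}G$. By (3) and $ks^b\ge1$, the first term satisfies $\mathbb E\|\cdot\|_{-1}^2\lesssim\delta^2$. By Lemma 2,
$$\|\mathsf P_{s_j}G(y)\|_{(q)}\lesssim(kns_j^b)^{-1/2}\le n^{-1/2}2^{-j/2},$$
so (4) applies to the second term. For the optimal fractions we conclude that
$$\mathbb E\|J_e-\widetilde J_e\|_{-1}^2\lesssim\delta^2.\tag{6}$$

**Step 4. The transport cost.** Apply Lemma 1 with these transfers, leaving all other mass in its own cell. Each group keeps at least half of its mass. Put
$$\sigma_Q:=\mathsf P_{s'}\nu_Q-|\nu_Q|\lambda=\mathsf P_{s'}Z_Q-(\operatorname{div}\widetilde J)_Q.$$
By (5) and (6), $\mathbb E\|\sigma_Q\|_{-1}^2\lesssim\delta^2$. By (F2),
$$W_2^2(\nu_Q,|\nu_Q|\lambda)\lesssim s'^2|\nu_Q|+\|\sigma_Q\|_{-1}^2/|\nu_Q|.$$
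Since $h^a\sum_Q|\nu_Q|=1$, the cells with $|\nu_Q|\ge1/(4A)$ contribute $O(\delta^2)$ in expectation to the sum in Lemma 1.

Any other cell has $|\mathcal G_Q|<k/(2A)$, an event of probability at most $e^{-k/(8A)}$. If $n\le k^A$, the cost of such a cell is at most $b\lesssim k^Ar_b(n)^2$. If the reserve contains all groups, its cost is at most $k^{-1}\sum W_2^2(\mu_m,\lambda)$, summed over the groups in $Q$ and adjacent cells. In that case, condition on the covariates, apply (F1), and then use the Cauchy–Schwarz inequality. In both cases the expected contribution is at most a constant times
$$k^Ae^{-k/(16A)}r_b(n)^2\lesssim r_b(n)^2/k^2\le\delta^2,$$
because $s\ge1/k$. ∎

### B.3 Proof of Theorem 1 in Section 3.1

Put $\tau=(Mn_{\rm eff})^{-1/d}$, so that $r_b(n)^b=(M\tau^a)\tau^b$. Since $\mathcal C_1\lesssim\mathcal C_p\lesssim\mathcal C_2$, it suffices to bound $\mathcal C_2$ from above and $\mathcal C_1$ from below.

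**Step 1. Upper bound.** Suppose $b\ge3$. Use Lemma 1 with $h\asymp\tau$ and every group in its own cell. By (F1) and Jensen's inequality for the cell counts, the last term of Lemma 1 has mean square $O((kn)^{-2/b})=O(\tau^2)$.

Suppose $b\le2$. If $M\tau^a\le1$, then $r_b(n)\le\tau$, and (2) suffices. Otherwise $\tau<r_b(n)\le1$. Round $\tau$ and $\tau/r_b(n)$ up to dyadic numbers $h\le s$. Then $ks^b\ge1$ and $h+\delta\le4\tau$.

Apply Lemma 3 with all groups in the reserve and $a'=3-b$, which is allowed because $d\ge3$. Condition 3 follows from (3). For $l\le j$, Lemma 2 gives
$$2^l\frac{\|\mathcal D(I,B)\|_{(q)}}{|I||B|}\lesssim\frac{2^l}{\sqrt{N|I||B|}}=\frac{2^{l(b-1)/2-jb/2}}{\sqrt{nks^b}}\le n^{-1/2}2^{-j/2}.$$
Thus Condition 2 holds with $\kappa=1/2$, and the upper bound follows.

**Step 2. Reduction of the lower bound.** The covariate marginal gives $\mathbb E\mathcal C_1\gtrsim r_a(M)\gtrsim M^{-1/a}$. A measure with $N$ atoms is at $W_1$-distance $\gtrsim N^{-1/d}$ from $\lambda$, which settles the case $b\ge3$. We may therefore assume that $b\le2$, that $M\tau^a\ge1$, and that $M$ is large.

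Let $K$ be a large constant; the hidden constants below do not depend on it. Round $K\tau$ up to a dyadic $h$, so that $k\ge K^a$. Round $k^{-1/b}$ up to a dyadic $s$, and put $\delta=s\,r_b(n)$. Then
$$(2K)^{-a/b}\tau\le\delta\le2h/K.\tag{7}$$

**Step 3. Estimates in one cell.** Let $\mathcal B$ be the class of $1$-Lipschitz functions on $[0,1]^b$ bounded by $s$, and let $\|\cdot\|_{\mathcal B}$ be the dual norm. Put $\zeta_m=\lambda-\mu_m$. We claim that, for $\ell\in[k/2,2k]$ independent groups,
$$\mathbb E\Big\|\frac1\ell\sum_{m\le\ell}\zeta_m\Big\|_{\mathcal B}\gtrsim\delta,\qquad\mathbb E\sup_{\theta\in\mathcal B}\frac1\ell\sum_{m\le\ell}\langle\zeta_m,\theta\rangle^2\lesssim\delta^2.\tag{8}$$

For the first estimate, take $(2s)^{-b}\asymp k$ dyadic cubes of side $s$ at mutual distances at least $s$. In each cube $B$, take a mean-zero Kantorovich potential for $W_1$ between the uniform law on $B$ and the empirical law of the $n_B$ outcomes in $B$. Take zero if $n_B=0$. After division by $2\sqrt b$, these potentials extend to a function $\theta\in\mathcal B$ that depends only on the outcomes in the chosen cubes.

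Each $n_B$ is binomial with mean in $[n/2,8n]$, so it exceeds $n/4$ with probability bounded below. By (F1), the chosen cubes contribute to $\mathbb E\langle\ell^{-1}\sum\zeta_m,\theta\rangle$ at least a constant times
$$\frac s{\ell n}\sum_B\mathbb E\big[n_Br_b(n_B);\,n_B>n/4\big]\gtrsim\delta .$$
Given the outcomes in the chosen cubes, the other outcomes are uniform on the complement $O$. The conditional mean contribution of $O$ is therefore at most $s|\lambda(O)-n_O/(\ell n)|$ in absolute value, where $n_O$ counts the outcomes in $O$. Its expectation is at most $s/\sqrt{\ell n}\lesssim\delta/\sqrt k$, which is negligible for large $K$.

For the second estimate, let $\sigma_v=\sum v_m\zeta_m$ for a unit vector $v\in\mathbb R^\ell$. Splitting a test function at the scales $s'$ and $s$ gives
$$\|\sigma_v\|_{\mathcal B}\lesssim\sqrt\ell\,s'+\|(\mathsf P_{s'}-\mathsf P_s)\sigma_v\|_{-1}+s\|\mathsf P_s\sigma_v\|_2 .$$
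By (3) and $\mathbb E\|\mathsf P_s\sigma_v\|_2^2\le s^{-b}/n$, we get $\mathbb E\|\sigma_v\|_{\mathcal B}\lesssim\sqrt k\,\delta$.

Changing one outcome of group $m$ changes $\|\sigma_v\|_{\mathcal B}$ by at most $2s|v_m|/n$. By McDiarmid's inequality, this norm exceeds its mean by $t$ with probability at most $e^{-nt^2/(2s^2)}$. A union bound over a $1/2$-net of the sphere, of size at most $5^\ell$, gives $\mathbb E\sup_v\|\sigma_v\|_{\mathcal B}^2\lesssim k\delta^2$. This supremum equals $\sup_{\theta\in\mathcal B}\sum_m\langle\zeta_m,\theta\rangle^2$, which proves (8).

**Step 4. A dual certificate.** If the cell $Q$ contains between $k/2$ and $2k$ groups, let $\theta_Q\in\mathcal B$ maximize $\sum_{x_m\in Q}\langle\zeta_m,\theta\rangle$, chosen as a measurable function of their outcomes. Otherwise let $\theta_Q=0$. Let $Q(x)$ be the cell containing $x$, and write
$$U_{mQ}=\langle\zeta_m,\theta_Q\rangle,\qquad U_m=U_{m,Q(x_m)}.$$
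For large $K$, each cell count lies in the stated range with probability at least $1/2$. So (8) gives
$$\mathbb E\frac1M\sum_mU_m\gtrsim\delta,\qquad\mathbb E\frac1M\sum_mU_m^2\lesssim\delta^2.$$

For any plan,
$$\mathbb E_\gamma|Y-y_{\mathsf m,\mathsf i}|\ge\mathbb E_\gamma\big[\theta_{Q(X)}(Y)-\theta_{Q(X)}(y_{\mathsf m,\mathsf i})\big]=\mathbb E_\gamma U_{\mathsf m,Q(X)}.$$
The equality uses causality: $\mathsf i$ is uniform given $(\mathsf m,X)$. Hence $\mathcal C_1\ge M^{-1}\sum_m\min_Q\{U_{mQ}+\operatorname{dist}(x_m,Q)\}$. The $m$-th minimum is at least
$$U_m-\Big(|U_m|-\tfrac12\operatorname{dist}(x_m,\partial Q(x_m))\Big)_+-\sum_{Q\ne Q(x_m)}\Big(|U_{mQ}|-\tfrac12\operatorname{dist}(x_m,Q)\Big)_+ .$$

Condition on the cell memberships. Then $x_m$ is uniform in its cell and independent of all the $U_{mQ}$. It lies within distance $t$ of the cell boundary with probability $O(t/h)$. The first subtracted term therefore has mean $O(\mathbb EU_m^2/h)$.

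For $Q\ne Q(x_m)$, the function $\theta_Q$ is independent of $\zeta_m$, so $\|U_{mQ}\|_{(a+2)}\lesssim s/\sqrt n\lesssim\delta$. The cells touching $Q(x_m)$ contribute $O(\delta^2/h)$, by the same boundary estimate. The remaining cells contribute at most a constant times
$$\sum_{i\ge1}i^{a-1}\frac{\delta^{a+2}}{(ih)^{a+1}}\lesssim\frac{\delta^2}h.$$
By (7), the total loss is $O(\delta/K)$. Fixing $K$ large gives $\mathbb E\mathcal C_1\gtrsim\delta\ge(2K)^{-a/b}\tau$. ∎

### B.4 Proof of Theorem 2 in Section 3.2

All estimates in this subsection are for large $M$ and are uniform in $n$. Put $L=n\log M$. Since $L\le(\sqrt n+\log M)^3$ and $\mathcal V\asymp(\sqrt n+\log M)/(M\sqrt n)$,
$$\frac{L^{1/4}}{M\sqrt n}=o(\mathcal V).\tag{9}$$
For $n\le M^{5/4}$, round $(L^{1/4}\sqrt n/M)^{1/2}$ up to a dyadic $s$, and set $h=s'$ and $q=272$. Then
$$s\ge M^{-1/2},\qquad ks\ge L^{1/4}/2,\qquad n\le k^8,\qquad Mh\ge1,\qquad Nh^2\ge1.$$

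**Lemma 4 (Planar Criterion).** *Let $n\le M^{5/4}$. Suppose a random configuration has a reserve of $\gtrsim M$ i.i.d. groups with law $\Pi$. Suppose that all intervals $I,B$ of length at least $h$ satisfy*
$$\|\mathcal D(I,B)\|_{(q)}\lesssim\sqrt{|I||B|/N},\tag{10}$$
$$\|\mathcal D(I,B)\|_{(q)}\lesssim LM^{-3/4}\sqrt t\qquad\text{whenever }\max(|I|,|B|,s)\le t\le1.\tag{11}$$
*Then $\|\mathcal C_2\|_{(2)}\le\|W_2(\pi_{\boldsymbol\omega},\lambda)\|_{(2)}+o(\sqrt{\mathcal V})$.*

*Proof.* We check the conditions of Lemma 3 with $a'=1$. Condition 1 holds because $n\le k^8$.

The left side of Condition 2 equals $\|\mathcal D(I,B)\|_{(q)}/(hs_j)$. By (10), it is $\lesssim(nks)^{-1/2}\lesssim n^{-1/2}L^{-1/8}$. By (11) with $t=s_j$, it is also
$$\lesssim L\sqrt n\,M^{-3/4}s^{-3/2}2^{-j/2}\le n^{-1/2}L^22^{-j/2}.$$
The geometric mean of these bounds, with weights $16/17$ and $1/17$, is $n^{-1/2}2^{-j/34}$. So Condition 2 holds with $\kappa=1/34$.

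For Condition 3, use $\|(\mathsf P_{s'}-\mathsf P_s)Z_Q\|_{-1}\lesssim\sum_tt\|\mathsf P_tZ_Q\|_2$, summed over dyadic $t\in[s',s)$. By (10), the root mean square of this sum is $\lesssim\sum_tt(knt)^{-1/2}\lesssim s/\sqrt n$. Finally, $(h+\delta)^2\lesssim s^2/n=o(\mathcal V)$ by (9). ∎

**Step 1. Many replicates.** If $n>M^{1/4}$, then $\mathcal V\sim1/(6M)$, and the lower bound follows from the covariate marginal and (F1). For $n>M^{5/4}$, the upper bound follows from (2). For $M^{1/4}<n\le M^{5/4}$, apply Lemma 4 to the sample. Lemma 2 gives (10), which implies (11) because $L\ge M^{1/4}$.

From now on, $n\le M^{1/4}$.

**Step 2. The potential.** Let $F=\lfloor\sqrt M/L\rfloor$, $\chi_0=1$, and $\chi_j(t)=\sqrt2\cos(\pi jt)$. For $\alpha=(j,l)\in\{0,\dots,F\}^2\setminus\{(0,0)\}$, put
$$\phi_\alpha(x,y)=\begin{cases}\chi_j(x),&l=0,\\ \sqrt n\,\chi_j(x)\chi_l(y),&l\ge1,\end{cases}\qquad\Lambda_\alpha=\pi^2(j^2+nl^2).$$
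The functions $\bar\phi_\alpha$ are centered and orthonormal in $L^2(\Pi)$. In the metric $|\cdot|_\Omega$, the gradient of $\bar g$ is
$$\nabla_\Omega g=\big(\overline{\partial_xg},\ \partial_yg(x,y_1),\dots,\partial_yg(x,y_n)\big).$$
Its divergence is $\overline{(\partial_x^2+n\partial_y^2)g}$. Thus $\bar\phi_\alpha$ is a Neumann eigenfunction on $\Omega$ with eigenvalue $\Lambda_\alpha$.

The terms with $l=0$ contribute $1/6+o(1)$ to $\sum_\alpha\Lambda_\alpha^{-1}$. For $l\ge1$,
$$\sum_{j=0}^F\frac1{j^2+nl^2}=\frac{\arctan(F/(\sqrt n\,l))}{\sqrt n\,l}+O\Big(\frac1{nl^2}\Big).$$
Bound $\arctan t$ above by $\pi/2$, and for $l\le F/\sqrt n$ bound it below by $\pi/2-1/t$. The sum over $l\ge1$ is then $\frac\pi{2\sqrt n}(\frac12\log M+O(\log L))$. By (9),
$$\frac1M\sum_\alpha\Lambda_\alpha^{-1}=(1+o(1))\mathcal V.\tag{12}$$

For deterministic weights $v_m\in[0,2/M]$, define
$$c_\alpha=\sum_mv_m\bar\phi_\alpha(\omega_m),\qquad f_v=\sum_\alpha c_\alpha\phi_\alpha,\qquad g_v=\sum_\alpha\frac{c_\alpha}{\Lambda_\alpha}\phi_\alpha .$$
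Then
$$-\operatorname{div}\nabla_\Omega g_v=\bar f_v,\qquad\mathbb E\int|\nabla_\Omega g_v|_\Omega^2\,d\Pi=\mathbb E\sum_\alpha\frac{c_\alpha^2}{\Lambda_\alpha}=|v|^2\sum_\alpha\Lambda_\alpha^{-1}.\tag{13}$$
We claim that there are $\eta\asymp L^{-1/2}$ and $w\asymp L/\sqrt M$ such that, with probability at least $1-M^{-2q}$,
$$\|f_v\|_\infty\le\eta,\qquad\|\nabla^2g_v\|_\infty\le\eta,\qquad\|\nabla g_v\|_\infty\le w.\tag{14}$$

At a fixed point of the square, each scalar entry in (14) has the form $\sum_mv_m\sum_\alpha t_\alpha\bar\phi_\alpha(\omega_m)$. For $f_v$ and $\nabla^2g_v$, we have $|t_\alpha|\lesssim\sqrt n$. The inner sum then has variance and supremum $O(nF^2)$, and $nF^2\log M/M\le1/L$. For $\nabla g_v$, we have $|t_\alpha|\lesssim\sqrt{n/\Lambda_\alpha}$. The inner sum then has variance $O(n\log M)$ and supremum $O(nF)$. All these entries are $O(M^2)$-Lipschitz on the square. Bernstein's inequality and a union bound over a grid of mesh $M^{-4}$ prove (14).

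**Step 3. Lower bound.** Take $v_m=1/M$ and $g=g_v$. Put $\mathcal E=M^{-1}\sum_m\bar g(\omega_m)=\sum_\alpha c_\alpha^2/\Lambda_\alpha$. Since $\int g\,d\lambda=0$, every plan satisfies
$$\mathcal E=\mathbb E_\gamma[g(x_{\mathsf m},y_{\mathsf m,\mathsf i})-g(X,Y)].$$
Expand $g$ around $(x_{\mathsf m},y_{\mathsf m,\mathsf i})$. Because $X\perp\mathsf i\mid\mathsf m$, the coefficient $\partial_xg$ of $x_{\mathsf m}-X$ may be replaced by its group average. On the event (14), the inequality $2\langle u,u'\rangle\le|u|^2+|u'|^2$ then gives
$$2\mathcal E\le\frac1M\sum_m|\nabla_\Omega g(\omega_m)|_\Omega^2+(1+\eta)\,\mathcal C_2^2.$$
The complementary event is negligible, since $\mathcal E\le M$ always.

The term $m=1$ contributes $O(nF/M)=o(M^{-1/2})$ to $\|\nabla g\|_\infty$, and the rest of $g$ is independent of $\omega_1$. By (12) and (13),
$$\mathbb E|\nabla_\Omega g(\omega_1)|_\Omega^2\le(1+o(1))\mathcal V,\qquad\mathbb E\mathcal E=(1+o(1))\mathcal V.$$
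Hence $\mathbb E\mathcal C_2^2\ge(1-o(1))\mathcal V$.

**Step 4. Displacing the groups.** Fix an integer $R\ge4$; constants may now depend on $R$. Divide $[M]$ into batches $\mathcal M_0,\dots,\mathcal M_R$ whose sizes $M_\beta$ differ by at most one. For $\beta\ge1$, set $v^\beta_m=0$ if $m\in\mathcal M_\beta$, and otherwise set
$$v_m^\beta=\Big(\sum_{\beta'\ge1:\ m\notin\mathcal M_{\beta'}}M_{\beta'}\Big)^{-1}.$$
These weights satisfy
$$\sum_{\beta\ge1}M_\beta v_m^\beta=1,\qquad Mv_m^\beta\le\frac{R+1}{R-1}+o(1)\le2.\tag{15}$$

Write $f_\beta,g_\beta$ for $f_{v^\beta},g_{v^\beta}$. If (14) holds for $v^\beta$, let $\Phi_\beta$ be the time-one flow on $\Omega$ of the field
$$-\frac{\nabla_\Omega g_\beta}{1-t\bar f_\beta},\qquad t\in[0,1].$$
Otherwise let $\Phi_\beta$ be the identity. Let $\Phi_0$ be the identity as well.

The field is smooth and tangent to the faces of $\Omega$. By (13), it solves the continuity equation for the densities $1-t\bar f_\beta$. On the event (14), the map $\Phi_\beta$ therefore pushes $\Pi$ to $(1-\bar f_\beta)\Pi$, moves each coordinate by at most $2w$, and satisfies
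$$\int|\Phi_\beta-\mathrm{id}|_\Omega^2\,d\Pi\le\frac1{1-\eta}\int|\nabla_\Omega g_\beta|_\Omega^2\,d\Pi .$$

Put $\omega'_m=\Phi_\beta(\omega_m)$ for $m\in\mathcal M_\beta$. The map $\Phi_\beta$ is independent of batch $\beta$. So (12), (13) and (15) give
$$\mathbb E\frac1M\sum_m|\omega'_m-\omega_m|_\Omega^2\le(1+o(1))\Big(\frac{R+1}{R-1}\Big)^2\mathcal V.\tag{16}$$

**Step 5. The remaining cost.** We apply Lemma 4 to $\boldsymbol\omega'$, with reserve $\mathcal M_0$. Let $u(x,y)=\mathbf 1_I(x)(\mathbf 1_B(y)-|B|)$, so that $\mathcal D(I,B)=M^{-1}\sum_m\bar u(\omega'_m)$. Let $\mathsf S$ be the projection onto cosines of degree at most $F$ in each variable. The partial sums $\mathsf S\mathbf 1_I$ are uniformly bounded, and $\|\mathbf 1_I-\mathsf S\mathbf 1_I\|_2^2\lesssim1/F$.

The definition of $\phi_\alpha$ gives $\int\bar u\,\bar f_v\,d\Pi=\sum_mv_m\overline{\mathsf Su}(\omega_m)$. If (14) holds for every $v^\beta$, then by (15),
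$$\sum_{\beta=0}^R\frac{M_\beta}M\int\bar u\circ\Phi_\beta\,d\Pi=-\frac1M\sum_m\overline{\mathsf Su}(\omega_m).$$
Write $[\psi]^\circ=\psi-\int\psi\,d\Pi$. On the same event we obtain two expressions:
$$\frac1M\sum_m\bar u(\omega'_m)=\frac1M\sum_\beta\sum_{m\in\mathcal M_\beta}[\bar u\circ\Phi_\beta]^\circ(\omega_m)-\frac1M\sum_m\overline{\mathsf Su}(\omega_m),\tag{17}$$
$$\frac1M\sum_m\bar u(\omega'_m)=\frac1M\sum_\beta\sum_{m\in\mathcal M_\beta}[\bar u\circ\Phi_\beta-\bar u]^\circ(\omega_m)+\frac1M\sum_m\overline{(u-\mathsf Su)}(\omega_m).\tag{18}$$
All terms are bounded, so the exceptional event adds only $O(M^{-2})$ to the norms $\|\cdot\|_{(q)}$.

Given the other batches, the displaced groups of batch $\beta$ are independent with laws at most $2\Pi$. Also, $\mathsf Su$ is a product of bounded factors whose squared norms are at most $|I|$ and $|B|$, and its second factor has mean zero. Applying Lemma 2 to each batch and to the last sum in (17) proves (10).

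To prove (11), let $\max(|I|,|B|,s)\le t\le1$. The displacement changes $\mathbf 1_{I\times B}$ only on a set of area $O(w(t+w))$, and it changes $\mathbf 1_I$ only on a set of length $O(w)$. By Jensen's inequality, the summands in (18) have conditional variances at most a constant times
$$w(t+w)+t/F\lesssim L^2t/\sqrt M.$$
They are bounded, and $L^2t/\sqrt M\ge1/M$. So (F3), applied to each batch and to the last sum, gives (11).

Identity (18) also holds for $u(x,y)=\mathbf 1_{[0,t]}(x)-t$. It gives
$$\mathbb E\big(\pi_{\boldsymbol\omega'}[0,t]-t\big)^2\lesssim\frac{w+1/F}M+M^{-4}=o(1/M),$$
uniformly in $t$. In one dimension, $\|\cdot\|_{-1}$ is the $L^2$ norm of the distribution function. Hence (F2) yields $\mathbb EW_2^2(\pi_{\boldsymbol\omega'},\lambda)=o(\mathcal V)$, and Lemma 4 gives $\mathbb E\mathcal C_2(\boldsymbol\omega')^2=o(\mathcal V)$.

By (1) and (16), $\mathbb E\mathcal C_2(\boldsymbol\omega)^2\le(1+o(1))\big(\frac{R+1}{R-1}\big)^2\mathcal V$. Letting $R\to\infty$ completes the proof. ∎

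### B.5 Proofs of the Remaining Statements

*Proof of Proposition 1.* We may take $\mathbb P^\star=\lambda$. Draw $N$ fresh uniform covariates. Without looking at the outcomes, match them optimally to the list in which each $\widehat x_m$ appears $n$ times. Attach each outcome to its matched fresh covariate. This produces $N$ independent uniform points in $[0,1]^d$. By (F1), their empirical measure $\widetilde{\mathbb P}$ satisfies
$$\|W_2(\widehat{\mathbb P},\widetilde{\mathbb P})\|_{(2)}\lesssim r_a(M).$$
The upper bound and the planar asymptotics now follow from (F1) and the triangle inequality. The lower bound for $d\ge3$ follows from the covariate marginal and the number of atoms, as in Step 2 of Appendix B.3. ∎

*Proof of Remark 2.* Let $\boldsymbol\omega$ be the grouped configuration. Its outcomes are i.i.d. uniform and independent of the representatives. Match the representatives optimally to $M$ fresh uniform covariates and carry the outcomes along. This gives a configuration $\widetilde{\boldsymbol\omega}$ of i.i.d. groups with law $\Pi$. Since $W_1(\pi_{\boldsymbol\omega},\lambda)\le\mathcal C_1(\boldsymbol\omega)$,
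$$\mathcal C_1(\widetilde{\boldsymbol\omega})\le2\,\mathcal C_1(\boldsymbol\omega)+W_1(\pi_{\widetilde{\boldsymbol\omega}},\lambda).$$
Apply Theorem 1 and (F1). Ties between representatives only add causal constraints, so they do not affect this lower bound. ∎

*Proof of Proposition 2.* Let a causal coupling have transport cost $D$ and entropy term $H$. The Gibbs inequality gives
$$\eta D+\epsilon H\ge-\epsilon\log z_{\epsilon/\eta}=-\epsilon\log z_\epsilon-\frac{d\epsilon}p\log\frac1\eta.$$
Hence $\bar\rho^\star\ge(1-\eta)C_p^p-K_\eta\epsilon$.

For the upper bound, take a nearly optimal causal coupling and write its target as $S(X,Y)$. Resample $X$ and $Y$ independently and uniformly within their cubes in a grid of mesh $t=1/\lceil\epsilon^{-1/p}\rceil$. This preserves the marginals and causality. Up to the optimality gap, the new cost is at most $(C_p+O(t))^p$. Since $S^{-1}$ is Lipschitz, the conditional density of the target is $O(t^{-d})$. Therefore $H+\log z_\epsilon\le O(1)$, and $\bar\rho^\star\le(1+\eta)C_p^p+K_\eta\epsilon$.

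The last claim follows from $R_\epsilon^p=\bar\rho^\star+\frac dp\epsilon\log\frac1\epsilon-\epsilon\log z_1$. ∎

*Proof of Corollary 1.* As in (1), $C_p(\widehat{\mathbb P},\mathbb P^\star)$ agrees almost surely with an $O(M^{-1/2})$-Lipschitz function of the underlying uniform sample in $\Omega^M$. The uniform law on a cube is a $1$-Lipschitz image of a standard Gaussian law. Gaussian concentration therefore gives, for a constant $K_0$,
$$\Pr\big(|C_p-\mathbb EC_p|>K_0t/\sqrt M\big)\le2e^{-t^2}.$$
Together with Theorem 1, this proves statements 1 and 2. Proposition 2 with $\eta=1/2$ transfers them to $\bar\rho^\star$, after enlarging $K$.

In the plane, $n=o(\log^2M)$ implies $\operatorname{Var}(C_2)=O(1/M)=o(\mathcal V)$. Theorem 2 then gives $C_2^2/\mathcal V\to1$ in probability. Proposition 2, with $\eta$ arbitrarily small, gives the same limit for $\bar\rho^\star/\mathcal V$. ∎
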